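# The Optimal Convergence Rate of Coordinate-Sweep Algorithms for High-Dimensional Nonconvex Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

Sparse least-squares estimators can be computed at a geometric rate by sweeping through the covariates, and much effort has gone into matching this for quantile regression. We prove that it cannot be matched, even on independent Gaussian data, and we find the best possible rate. Consider any algorithm that reads the covariates in cyclic order and whose memory is subquadratic in the number $d$ of relevant covariates. Its computing power may be unlimited. With high probability, after $T$ sweeps through $n$ observations, its distance from the oracle solution of SCAD or MCP penalized quantile regression is at least of order $d/(nT)$. This holds for all $T$ up to a power of $d$, and it also holds for unpenalized regression quantiles. We give an algorithm with nearly linear memory that attains the bound, up to a constant factor, after logarithmically many initial sweeps.

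**Key Words:** Communication complexity; Coordinate descent; Lower bound; MCP; Quantile regression; SCAD.

## 1. INTRODUCTION

We study the linear model $Y_i=\mathbf x_i^T\beta^*+\epsilon_i$, $i=1,\dots,n$, with $p$ covariates of which $d$ are relevant, where $p$ may be much larger than $n$. For penalized least squares, coordinate descent is a standard computational tool (Friedman et al. 2007). It reads one column of the design at a time, stores little more than the coefficients and residuals, and converges geometrically on well-conditioned problems.

Wu and Lange (2008) applied this approach to median regression. Peng and Wang (2015) extended it to nonconvex penalized quantile regression with their QICD algorithm. They showed that its cluster points are stationary, provided a regularity condition holds there, and they gave no rate. Coordinate descent can stall at kinks of the quantile loss. Later proposals therefore smooth the loss (Yi and Huang 2017; Tan, Wang, and Zhou 2022), introduce dual variables (Gu et al. 2018), or perturb the iterates (Kim and Basu 2025). These efforts share a question: can any such algorithm compute quantile regression as quickly as coordinate descent computes least squares?

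In this article we answer the question by finding the optimal rate over all algorithms that sweep through the columns with subquadratic memory. On Gaussian data, geometric convergence is possible down to distance $d/n$ from the solution. Beyond that point, the smallest attainable error after $T$ sweeps is of exact order
$$\frac{d}{nT}.$$
Each further digit of accuracy thus multiplies the number of sweeps, whereas for least squares it adds a constant. The lower bound needs no complexity-theoretic conjecture and places no restriction on the update rule.

The closest lower bound that we know is due to Dagan, Kur, and Shamir (2019). They used a two-player game on random subspaces to show that finding an approximate null vector in one pass requires quadratic memory. We need a version of their game with polynomially many rounds, and we prove it by a different argument. Sharan, Sidford, and Valiant (2019) and OpenAI (2026) treated noiseless regression with fresh samples. Braverman et al. (2020) and Dereziński, Epperly, and Meyer (2026) obtained lower bounds for linear systems accessed by matrix-vector products. A sweep of weighted medians is not such a product. Assadi, Karpov, and Zhang (2019) treated worst-case streaming linear programs in low dimension.

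Our matching algorithm uses the primal-dual iteration of Chambolle and Pock (2011), with restarts as in Applegate et al. (2023). Xiong (2025) proved iteration bounds for that method on random linear programs that are polynomial in the dimension. Our bound depends on the dimensions only through $d/n$, and it uses steps far larger than the usual theory permits. They are stable because only observations with small residuals matter, which is also the idea behind the preprocessing of Portnoy and Koenker (1997).

Section 2 defines the problem and the class of algorithms. Section 3 describes the matching algorithm, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendices.

## 2. PENALIZED QUANTILE REGRESSION AND SWEEP ALGORITHMS

Fix $\tau\in(0,1)$ and let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. The loss and the penalized objective are
$$L(\beta)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-\mathbf x_i^T\beta),\qquad Q(\beta)=L(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|).$$
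Here $p_\lambda$ is the SCAD or MCP penalty with shape parameter $a>1$. We use only that $p_\lambda'(0+)=\lambda$ and that $p_\lambda$ is constant on $[a\lambda,\infty)$.

The $n\times p$ design $\mathbf X$ has independent $N(0,1)$ entries. The errors are independent $N(\mu,1)$ variables, independent of $\mathbf X$, with $\mu$ chosen so that their $\tau$th quantile is zero. The fixed vector $\beta^*$ vanishes outside a set $\mathcal A$ of $d$ indices. We write $X$ for the $n\times d$ matrix of these columns and $x_i^T$ for its rows.

The *oracle estimator* $\hat\beta$ minimizes $L$ over vectors supported on $\mathcal A$. It is the local minimizer of $Q$ singled out by the statistical theory (Wang, Wu, and Li 2012). When $p=d$, it is the ordinary regression quantile.

Throughout, $c$ and $C$ are positive constants depending only on $\tau$, and $\|\cdot\|$ is the Euclidean or operator norm. For a sufficiently large $C_0=C_0(\tau)$, we assume
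$$d\text{ is even},\qquad C_0d\le n\le d^2. \tag{1}$$

**Definition 1.** A *sweep algorithm with $B$ bits of memory* has a state in $\{0,1\}^B$. In each sweep it visits columns $1,\dots,p$ in order. At each visit it replaces its state by an arbitrary measurable function of the state, the current column, the whole vector $Y$, the time, and a random seed independent of the data. After $T$ sweeps it outputs a function $\tilde\beta$ of the state, $Y$, and the seed.

The current column and $Y$ are available exactly and do not count toward $B$. With words of $O(\log p)$ bits and $p\geq n$, QICD is a sweep algorithm with $B=O(p\log p)$. So are its cyclic smoothed, pathwise, and perturbed variants. The same is true of any method that multiplies by $\mathbf X$ and $\mathbf X^T$ and stores a bounded number of vectors.

## 3. THE RESTARTED SWEEP ALGORITHM

We first describe the algorithm for $p=d$. It maintains coefficients $\beta$ and a dual vector $\tilde u$ in the cube $\mathcal U=[\tau-1,\tau]^n$.

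### 3.1 THE PRIMAL-DUAL STEP

Given a scale $\sigma\in(0,1]$ and a small constant $\gamma=\gamma(\tau)$, one step is
$$\beta^+=\beta+\frac{\gamma}{n}X^T\tilde u,\qquad \tilde u^+=\Pi_{\mathcal U}\Big[\tilde u+\frac{\gamma n}{d+n\sigma}\{Y-X(2\beta^+-\beta)\}\Big], \tag{2}$$
where $\Pi_{\mathcal U}$ clips each coordinate to $[\tau-1,\tau]$. A step takes one sweep. On reading column $j$, we update $\beta_j$ and add that column's contribution to $X(2\beta^+-\beta)$.

### 3.2 THE RESTART STEP

Start with $\tilde u=0$ and $\sigma=1$. For a large constant $C_*=C_*(\tau)$, repeat the following stage.

1. Perform $\lceil C_*\{1+d/(n\sigma)\}\rceil$ steps (2).
2. Replace $(\beta,\tilde u)$ by the average of the iterates produced in this stage.
3. Halve $\sigma$.

All numbers are stored with $C\log n$ bits, so the memory is $O(n\log n)$.

### 3.3 CHOICE OF THE ACTIVE SET

When $p>d$, we first perform $C\log n$ iterations of hard thresholding (Blumensath and Davies 2009), starting from zero:
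$$\beta^+=H_d\{\beta+n^{-1}\mathbf X^T(Y-\mathbf X\beta)\}. \tag{3}$$
Here $H_d$ retains the $d$ entries of largest magnitude. Each iteration takes two sweeps and $O(n\log n+d\log p)$ bits. We then run the stages of Section 3.2 on the selected columns, starting from the last iterate of (3).

## 4. CONVERGENCE THEORY

The theory rests on three lemmas. In them, $\hat\beta$ and $\beta^*$ are regarded as vectors in $\mathbf R^d$. Put
$$\delta=\hat\beta-\beta^*,\qquad r=Y-X\hat\beta,\qquad Z=\{i:r_i=0\}.$$
Almost surely $|Z|=d$, and there is a unique $u\in\mathcal U$ with
$$X^Tu=0,\qquad u_i=\tau-I(r_i<0)\quad(i\notin Z). \tag{4}$$
Write $H=(Z,u,\delta,r)$, and let $P_u^\perp$ be the projection onto $u^\perp$. Lemma 1 says that the design remains nearly Gaussian after the solution has been revealed.

**Lemma 1.** Let $\tilde P$ be the law under which $H$ has its true distribution and
$$X=b\delta^T+P_u^\perp W\Gamma,\qquad b=\frac{P_u^\perp(\mu\mathbf 1-r)}{1+\|\delta\|^2},\qquad \Gamma=(I+\delta\delta^T)^{-1/2}, \tag{5}$$
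where $W$ is an independent standard Gaussian $n\times d$ matrix. Then
$$P(E)\le 2d\,\tilde P(E)^{1/2}$$
for every event $E$ determined by $(H,X)$ and independent auxiliary randomness.

Lemma 2 concerns two players who each hold half of the columns of a nearly square Gaussian matrix.

**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. Two players hold independent standard Gaussian $(2m-6)\times m$ matrices $G_1$ and $G_2$. They alternately send a total of $R$ messages of $B\ge m$ bits, where
$$R^3B\log(eR)\le c_0m^2.$$
For any function $\tilde\omega\in\mathbf R^{2m}$ of the messages,
$$P\big\{\|\tilde\omega-\omega\|\le c_0\|\omega\|\text{ for some nonzero }\omega\in\ker[G_1,G_2]\big\}\le e^{-c_0m/R}.$$

Lemma 3 describes the objective near its minimizer at every scale. Call $v$ *feasible* if $u+v\in\mathcal U$, and let $|v|_r=\sum_i|r_i||v_i|$. By (4), $r^Tv=-|v|_r$ for feasible $v$. For a scale $\sigma$, put
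$$k=n\sigma,\qquad N=d+k,\qquad \kappa=k/N.$$

**Lemma 3.** Assume (1). With probability at least $1-C/n$, the following hold for all $\sigma=2^{-j}\in[d^{3/5}/n,1]$.

1. For every $w\in\mathbf R^d$ there is a feasible $v$ with $\|v\|\le Ck/\sqrt N$, $|v|_r\le C\sigma\kappa k$, and $-v^TXw\ge c\kappa k\|w\|$.
2. Every feasible $v$ satisfies $\sigma\|X^Tv\|+|v|_r\ge c\sigma k\|v\|/\sqrt N-C\sigma\kappa k$.
3. Every $v\in\mathbf R^n$ satisfies $\|X^Tv\|\le C(\sqrt N\|v\|+|v|_r/\sigma)$. This part holds for all real $\sigma\ge d^{3/5}/n$.

The main result is the following lower bound. Its proof gives two players the solution of one dataset and then changes a few responses. With a probability that we can bound below, the solution moves along a null vector of all but five rows of $X_Z$. An accurate sweep algorithm would let the players find that vector more often than Lemma 2 allows.

**Theorem 1. (Lower bound for all sweep algorithms)** Assume (1), and let
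$$B\ge d,\qquad T^3B\log(eT)\le c\,d^2. \tag{6}$$
For every $p\ge d$, every $\beta^*$, and every sweep algorithm with $B$ bits of memory and $T$ sweeps, with probability at least $1-C/n$,
$$\|\tilde\beta-\hat\beta\|\ge \frac{c\,d}{nT}.$$
This holds even if the algorithm knows $\mathcal A$ and $\beta^*$. When $p=d$, with the same probability $L(\tilde\beta)-L(\hat\beta)\ge c\,d^2/(n^2T^3)$.

For example, if $d\le B\le d^{2-3\eta}$ for a fixed $\eta>0$, then (6) covers all $T\le d^\eta/\log d$ once $d$ is large.

**Theorem 2. (Matching upper bound)** Assume (1) and $p=d$. With probability at least $1-C/n$, the following holds for every starting value within distance one of $\beta^*$ and every $\alpha\in[d^{2/3}/n,1/2]$. The algorithm of Section 3.2 produces $\tilde\beta$ with $\|\tilde\beta-\hat\beta\|\le\alpha$ in at most
$$C\Big\{\log\frac1\alpha+\frac{d}{n\alpha}\Big\}$$
sweeps.

**Theorem 3. (Optimal rate for SCAD and MCP)** Assume (1), and suppose that
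$$p\ge n\ge C_0d\log p,\qquad \lambda\ge C_0\sqrt{(\log p)/n},\qquad (a+1)\lambda\le|\beta^*_j|\le n\quad(j\in\mathcal A).$$
Let $B\ge Cn\log n$ and $T\ge C\log n$ satisfy (6). Each of the following holds with probability at least $1-C/n$.

1. The oracle estimator $\hat\beta$ is a local minimizer of $Q$. It is the only stationary point with support $\mathcal A$ whose nonzero coefficients all exceed $a\lambda$ in magnitude.
2. Any given sweep algorithm with $B$ bits and $T$ sweeps has error at least $cd/(nT)$.
3. The algorithm of Section 3 has error at most $Cd/(nT)$ within $T$ sweeps.

Under the same assumptions, the proof shows that (3) halves its distance to the oracle *least-squares* estimator at every iteration, up to rounding. The exponential gap between the two problems is therefore due to the loss function alone.

## 5. DISCUSSIONS

The article determines how quickly QICD, or any cyclic modification with comparable memory, could converge to its target. Smoothing, momentum, random perturbations, and dual variables cannot improve on $d/(nT)$. The quadratic memory threshold cannot be raised in general, because when $n$ is proportional to $d$ the entire rounded matrix $X$ fits in $O(d^2\log d)$ bits.

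The barrier concerns computing the estimator. The scale $d/n$ is below the statistical error $\sqrt{d/n}$, so our results are consistent with the good estimation accuracy reported for QICD. When $n$ is proportional to $d$, the unavoidable numerical error is a fraction of order $1/T$ of the statistical error.

We have treated Gaussian data without an intercept. This already rules out a faster guarantee for any class of models containing that case, but we have not proved the upper bound for other designs. The lower bound does not cover algorithms that reshuffle all columns in every sweep, or values of $T$ beyond (6).

## APPENDIX A: NOTATION AND KNOWN RESULTS

For a set $I$ of observations, $X_I$ denotes the corresponding rows of $X$. We write $\varphi$ for the standard Gaussian density in any dimension. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every fixed $A$. By Lemma 1, an event that holds w.o.p. under $\tilde P$ also does so under $P$. Increasing $C_0$ makes $d$ large and $d/n$ small, and does not increase the other constants.

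A vector minimizes $L$ exactly when (4) has a solution $u\in\mathcal U$ (Koenker 2005, Section 2.2). Almost surely the data are in general position. For each $Z$ and each $s\in\{\tau-1,\tau\}^{Z^c}$, the vector $-X_Z^{-T}X_{Z^c}^Ts$ has a density. Hence $u_Z$ lies in the open cube almost surely, and this makes the minimizer unique.

**Proposition A.1.** (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2015) Let $W,g,h$ be independent standard Gaussian arrays of sizes $n\times d$, $n$, and $d$. Let $v$ and $\omega$ range over compact sets, let $\Pi$ be a fixed matrix, and let $\psi$ be continuous. Define
$$\Phi=(\Pi v)^TW\omega+\psi(v),\qquad \Phi'=\|\omega\|g^T\Pi v+\|\Pi v\|h^T\omega+\psi(v).$$
Then $P(\min\max\Phi<t)\le2P(\min\max\Phi'\le t)$, where the minimum is over either variable and the maximum is over the other.

We also use Chevet's inequality,
$$E\sup_{v\in\mathcal V}\|W^Tv\|\le\sqrt d\,\sup_{v\in\mathcal V}\|v\|+E\sup_{v\in\mathcal V}g^Tv. \tag{A.1}$$
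For this inequality, Gaussian concentration, and the standard bounds on singular values and restricted isometry constants of Gaussian matrices, see Vershynin (2018).

## APPENDIX B: PROOFS OF THE CONVERGENCE RESULTS

**Proof of Lemma 1.** We extend the finite-sample density calculation of Koenker and Bassett (1978) to include the design and the dual vector. Fix $Z$ and $s=u_{Z^c}$, and put $\bar X=P_s^\perp X_{Z^c}$. Then
$$X_{Z^c}=\bar X-s\,u_Z^TX_Z/\|s\|^2,\qquad \epsilon=X\delta+r.$$
Replacing the variable $X_{Z^c}^Ts/\|s\|$ by $u_Z$ has Jacobian $|\det X_Z|\,\|s\|^{-d}$. Replacing $\epsilon$ by $(\delta,r_{Z^c})$ has Jacobian $|\det X_Z|$. Thus $(Z,s,X_Z,\bar X,u_Z,\delta,r_{Z^c})$ has density
$$\|s\|^{-d}\,(\det X_Z)^2\,\varphi(X)\,\varphi(X\delta+r-\mu\mathbf 1) \tag{B.1}$$
on the region where $u_Z$ lies in the open cube and $s_ir_i>0$ for all $i\notin Z$.

Given $H$, complete the square on the linear space $\{X:X^Tu=0\}$. The conditional law of $X$ is then the Gaussian law (5), reweighted by $D=(\det X_Z)^2$.

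Rotate the columns so that $\delta$ lies on the first axis. Let $y$ be the first column of $X_Z$, and let $\Sigma=I-u_Zu_Z^T/\|u\|^2$. Under (5), Gram–Schmidt orthogonalization shows that $D$ is distributed as
$$\det\Sigma\cdot y^T\Sigma^{-1}y\cdot\prod_{j=1}^{d-1}\chi_j^2,$$
with independent factors. The second moment of a sum of squares of jointly Gaussian variables is at most three times its squared mean. Hence
$$\frac{\tilde E(D^2\mid H)}{\tilde E(D\mid H)^2}\le3\prod_{j=1}^{d-1}\frac{j+2}{j}\le4d^2.$$
The Cauchy–Schwarz inequality completes the proof. □

The next lemma collects typical properties of the solution. For $i\in Z$, let $m_i$ be the distance from $u_i$ to $\{\tau-1,\tau\}$.

**Lemma B.1.** Under (1), the following hold w.o.p.

1. $\|X\|\le3\sqrt n$, $\ \|\epsilon\|+\|r\|\le C\sqrt n$, $\ \|\delta\|\le C\sqrt{d/n}$, and $u^Tr\ge cn$.
2. $cnt\le\#\{i\notin Z:|r_i|\le t\}\le Cnt$ for all $t\in[\sqrt d/n,1]$.
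3. $cdt\le\#\{i\in Z:m_i\le t\}\le Cdt$ for all $t\in[d^{-1/2},1]$.
4. $\|X_Z^{-1}\|\le\exp(\log^2n)$.
5. For any fixed orthogonal projection $\Pi$ of rank at least $d/3$, $\|\Pi\delta\|\ge c\sqrt{d/n}$.

The upper bounds in parts 2 and 3 hold trivially for $t>1$.

*Proof.* For $\|w\|\le1$ we have $E\{L(\beta^*+w)-L(\beta^*)\}\ge c\|w\|^2$. Apply symmetrization and contraction to exponential moments (Ledoux and Talagrand 1991, Theorem 4.12). This bounds the centered process on $\|w\|\le t$ by $Ct\sqrt{d/n}$, except with probability $e^{-d}$. Taking $t=C'\sqrt{d/n}$ and using convexity bounds $\|\delta\|$. The other norm bounds in part 1 are standard or follow from it.

By (B.1), given $(Z,u,X,\delta)$, the nonzero residuals are independent normal variables truncated to half-lines. The Mills ratio gives
$$\text{conditional density of }|r_i|\le C(1+|x_i^T\delta|). \tag{B.2}$$
Since $\|X\delta\|^2\le Cd$, these bounds sum to at most $Cn$. Also, at least $n/4$ of the densities are bounded below by $c$ on $[0,1]$. Chernoff's inequality at dyadic $t$ proves part 2. Part 2 in turn gives $u^Tr=\sum_i\rho_\tau(r_i)\ge cn$.

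Given all other variables in (B.1), $u_Z$ has density proportional to $\exp(-u_Z^TDu_Z/2+f^Tu_Z)$ on its cube, where now
$$D=\frac{X_Z(I+\delta\delta^T)X_Z^T}{\|s\|^2},\qquad f=\frac{s^T(r_{Z^c}-\mu\mathbf 1)}{\|s\|^2}X_Z\delta.$$
Because $\|s\|^2\ge cn$, w.o.p. $\|D\|\le C_1-1$ and $\|f\|\le C\sqrt d$, for a constant $C_1$.

We decouple the coordinates with an auxiliary Gaussian variable, as in Bauerschmidt and Bodineau (2019). Draw
$$\zeta\mid u_Z\sim N\{(C_1I-D)u_Z,\ C_1I-D\}.$$
Given $\zeta$, the $u_i$ are independent, with densities proportional to $\exp\{-C_1u_i^2/2+(f_i+\zeta_i)u_i\}$. These densities are at most $C(1+|f_i+\zeta_i|)$. Since $\|f+\zeta\|\le C\sqrt d$ w.o.p., the bounds sum to at most $Cd$, and half of the densities are bounded below by $c$. Chernoff's inequality proves part 3.

Under (5), $X_Z$ has covariance at least $cI$ when $\|\delta\|\le1$. Given the other rows, the signed distance $t_i$ of row $i$ from their span is therefore normal with variance at least $c$. Reweighting multiplies its density by a constant times $t_i^2$, so $E(t_i^{-2}\mid H)\le C$. Since $\|X_Z^{-1}\|_F^2=\sum_it_i^{-2}$, Markov's inequality proves part 4.

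Finally, given $(Z,u,X,r)$, the vector $\delta$ is Gaussian with covariance $(X^TX)^{-1}$. This is at least $I/(9n)$ w.o.p., and Anderson's inequality proves part 5. □

**Proof of Lemma 2.** Let $\eta>0$ be a small absolute constant, and choose $c_0$ much smaller. Put
$$q=\Big\lceil\frac{\eta m}{R\log(eR)}\Big\rceil,\qquad N_0=2m-2q,\qquad \ell=\log\frac{N_0}{2q}.$$
The hypotheses imply $m\ge R^3\log(eR)/c_0$, so $3\le q\le m/4$.

*Step 1: reduction to a common null vector.* Give the players independent standard Gaussian $(m-2q)\times N_0$ matrices $A_1,A_2$. Their stack $A$ has a kernel of dimension $2q$. Each $\ker A_j$ is a uniformly distributed $m$-dimensional subspace. Player $j$ can therefore privately generate a standard Gaussian $G_j$ whose first $N_0$ rows, denoted $\bar G_j$, have column space $\ker A_j$.

Except with probability $4e^{-cm}$, all singular values of both $\bar G_j$ lie in $[c\sqrt m,3\sqrt m]$. Suppose this holds and the event in the lemma occurs for $\omega=(\omega_1,\omega_2)$. Then $y=\bar G_1\omega_1=-\bar G_2\omega_2$ lies in $\ker A$, and
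$$\|y\|\ge c\sqrt m\|\omega\|,\qquad \|\bar G_1\tilde\omega_1-y\|\le\|y\|/8.$$
Player 1 normalizes $\bar G_1\tilde\omega_1$ and announces the nearest point $z$ of a $1/4$-net of the sphere, using at most $4N_0$ bits. Then $z$ is within $1/2$ of a unit vector in $\ker A$. Call this last event *success*.

It suffices to bound the probability of success for protocols with $R'=R+1$ messages and at most $9RB$ bits in total. By averaging, we may take the protocol to be deterministic.

*Step 2: a planted law.* Let $\nu$ be the law of $A_1$, and let $\nu_\theta$ be the law of $A_1(I-\theta\theta^T)$. We use two laws for $(A,\theta)$.

- Under $P_0$, $A\sim\nu\otimes\nu$, and $\theta$ is uniform on the unit sphere of $\ker A$.
- Under $P_1$, $\theta$ is uniform on the unit sphere of $\mathbf R^{N_0}$, and $A\sim\nu_\theta\otimes\nu_\theta$.

We claim that
$$\frac{dP_1}{dP_0}=\Lambda:=\frac{\det(AA^T)^{-1/2}}{E_0\det(AA^T)^{-1/2}}.$$
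To see this, take a continuous test function of $(A,\theta)$ with compact support among full-rank matrices. Integrate it over $\{\|A\theta\|\le t\}$, with $A$ Gaussian and $\theta$ independent and uniform. Divide by $t^{2m-4q}$ and let $t\downarrow0$. Fixing $\theta$ first gives a constant times its $P_1$-expectation. Fixing $A$ first gives a constant times its $P_0$-expectation weighted by $\det(AA^T)^{-1/2}$. This proves the claim.

Under $P_0$, $\det(AA^T)$ is a product of independent $\chi^2_j$ variables with $2q<j\le N_0$. Let $\psi(t)=\log E_0\det(AA^T)^{-t/2}$. The trigamma function is at most $2/x$ for $x\ge1$, so $\psi''\le2\ell$ on $[-1,q]$. Hence $\psi(t)-t\psi(1)\le t(t-1)\ell$ for $t=q$ and $t=-1$. This gives
$$(E_0\Lambda^q)^{1/q}\le e^{q\ell},\qquad E_0\Lambda^{-1}\le e^{2\ell}.$$
For any measurable set $\mathcal S$ of matrices, Hölder's inequality now yields
$$\int\nu_\theta(\mathcal S)^2\,d\theta=P_1(A_1\in\mathcal S,\ A_2\in\mathcal S)\le e^{q\ell}\nu(\mathcal S)^{2-2/q}, \tag{B.3}$$
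where $d\theta$ is uniform probability on the sphere.

*Step 3: each message reveals little about $\theta$.* The inputs consistent with the first $t$ messages form a product set $\mathcal S_1\times\mathcal S_2$. Define $\phi_{j,t}=\nu_\theta(\mathcal S_j)/\nu(\mathcal S_j)$. Summing over the at most $2^{9RB}$ message sequences and applying (B.3),
$$E_1\frac{\phi_{1,t}}{\phi_{2,t}}\le\sum\frac{\nu(\mathcal S_2)}{\nu(\mathcal S_1)}\int\nu_\theta(\mathcal S_1)^2d\theta\le e^{q\ell}\sum\{\nu(\mathcal S_1)\nu(\mathcal S_2)\}^{1-2/q}\le e^\Delta,$$
where $\Delta=q\ell+18RB/q$. The same bound holds with the players exchanged.

Let $K=N_0/(32R')$. By Markov's inequality, outside an event of $P_1$-probability $2R'e^{\Delta-K}$, the numbers $\phi_{1,t}$ and $\phi_{2,t}$ stay within a factor $e^K$ of each other for all $t$. Both start at one, and a message changes only the sender's number. By induction, both are at most $e^{R'K}$ at the end.

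Compare the law of $\theta$ and the messages under $P_1$ with their law when $A\sim\nu\otimes\nu$ and $\theta$ is independent and uniform. The likelihood ratio is $\phi_{1,R'}\phi_{2,R'}$. Under the latter law, $\theta^Tz\ge1/2$ has probability at most $e^{-N_0/8}$. Therefore
$$P_1(\theta^Tz\ge1/2)\le2R'e^{\Delta-K}+e^{-N_0/16}.$$

*Step 4: conclusion.* Under $P_0$, $\theta$ falls within $1/2$ of any specified unit vector of $\ker A$ with conditional probability at least $5^{-2q}$. Also, $\|\theta-z\|\le1$ implies $\theta^Tz\ge1/2$. By the Cauchy–Schwarz inequality and the bound on $E_0\Lambda^{-1}$,
$$P_0(\text{success})\le5^{2q}e^{\ell}\big(2R'e^{\Delta-K}+e^{-N_0/16}\big)^{1/2}.$$
Here $K\ge m/(50R)$, while
$$q(1+\ell)\le C\eta\log(1/\eta)\frac mR,\qquad \frac{18RB}{q}\le\frac{18c_0}{\eta}\frac mR,\qquad \log(2R')\le2c_0\frac mR.$$
Choosing first $\eta$ and then $c_0$ small proves the lemma. □

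**Proof of Lemma 3.** We work under $\tilde P$, conditionally on a value of $H$ satisfying the bounds on $\delta,r,u$ in parts 1–3 of Lemma B.1. There are $O(\log n)$ dyadic scales, so it suffices to prove each assertion w.o.p. at one scale. We have
$$\sqrt N\log n=o(k),\qquad |b_i|\le C(1+|r_i|),\qquad \|b\|\le C\sqrt n.$$
Let $g,h$ be as in Proposition A.1, and let $\eta>0$ be a small constant.

*Part 1.* Put $J=\{i\notin Z:|r_i|\le\sigma\}$, so that $ck\le|J|\le Ck$. For $i\in Z\cup J$, let $e_i$ be the projection of $g_i$ onto the interval $[\tau-1-u_i,\tau-u_i]/(\eta\kappa)$. Set $e_i=0$ elsewhere. Then $\eta\kappa e$ is feasible, and $g^Te\ge\|e\|^2$ because each interval contains zero.

For $i\in J$ we have $Ee_i^2\ge c$. For $i\in Z$ we have $e_i=g_i$ unless $\eta\kappa|g_i|>m_i$. Lemma B.1(3) gives
$$\sum_{i\in Z}E\big[(1+g_i^2)I(\eta\kappa|g_i|>m_i)\big]\le C\eta\kappa d\le C\eta k.$$
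Thus, for small $\eta$, $E\|e\|^2\ge d+ck$ and $\sum_i|Ee_i|\le Ck$. By Bernstein's inequality, w.o.p.
$$d+ck\le\|e\|^2\le CN,\qquad |e|_r\le C\sigma k,\qquad |b^Te|\le Ck.$$
Hence $\eta\kappa e$ belongs w.o.p. to the compact set
$$\mathcal V=\{v\text{ feasible}:\ \|v\|\le Ck/\sqrt N,\ |v|_r\le C\sigma\kappa k,\ |b^Tv|\le C\kappa k\},$$
which depends only on $H$. Moreover, w.o.p.
$$g^TP_u^\perp e-\|h\|\|P_u^\perp e\|\ge\|e\|(\|e\|-\sqrt d-\log n)\ge ck.$$
Proposition A.1 gives $\min_{\|\omega\|=1}\max_{v\in\mathcal V}(P_u^\perp v)^TW\omega\ge c\kappa k$ w.o.p. Take $\omega$ in the direction of $-\Gamma w$. By (5), some $v\in\mathcal V$ satisfies
$$-v^TXw\ge(c/2-C\|\delta\|)\kappa k\|w\|.$$
This proves part 1 when $C_0$ is large.

*Part 2.* Suppose first that $k\ge d$, so that $\kappa\ge1/2$. A feasible $v$ has $|v_i|\le1$. Lemma B.1(2) then gives $\|v\|^2\le Ck+|v|_r/\sigma$, and the claim follows from $2\sqrt k\|v\|\le k+\|v\|^2$.

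Now let $k<d$, so that $\sigma\le1/C_0$. The set $J'=\{i\in Z:m_i\le\kappa\}$ has between $ck$ and $Ck$ elements. Define a vector $\xi$ as follows.

- For $i\notin Z$, clip $g_i$ to the interval $[-|r_i|,|r_i|]/(\eta\sigma)$.
- For $i\in J'$, take $\max(g_i,0)$ if $u_i$ is nearer to $\tau$, and $\min(g_i,0)$ otherwise.
- For all other $i$, take zero.

Then w.o.p., for every feasible $v$,
$$\xi^Tv\le\frac{|v|_r}{\eta\sigma}+\kappa\sum_{i\in J'}|g_i|\le \frac{C|v|_r}{\sigma}+C\kappa k.$$

Put $e=g-\xi$. We have $E\|e_Z\|^2=d-|J'|/2$. For each $j\ge1$, Lemma B.1(2) gives
$$\sum_{i\notin Z}Ee_i^{2j}\le C\eta k\,E\{g_1^{2j}(1+|g_1|)\}.$$
For small $\eta$, Bernstein's inequality therefore yields $\|e\|^2\le d-ck$ and $\|e_{Z^c}\|^2\le Ck$ w.o.p.

Let $t=-\xi^Tu/r^Tu$, so that $\xi+tr\perp u$. Since $|\xi^Tu|\le Ck+\sqrt n\log n$ w.o.p., we have $|t|\le C$ and $|t|\|r\|\le C(\sqrt{\sigma k}+\log n)$. The vector $r$ vanishes on $Z$. It follows, for large $C_0$, that $\|e-tr\|^2\le d-ck$ with a smaller $c$.

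Now $P_u^\perp g=\xi+tr+P_u^\perp(e-tr)$. For a standard Gaussian $h\in\delta^\perp$, we conclude that w.o.p., for all feasible $v$,
$$\|h\|\|P_u^\perp v\|-g^TP_u^\perp v\ge\frac{ck}{\sqrt d}\|P_u^\perp v\|-\frac{C|v|_r}{\sigma}-C\kappa k.$$
Apply Proposition A.1 with $-g$ in place of $g$, minimizing over feasible $v$ and maximizing over unit $\omega\perp\delta$. It transfers this lower bound to $\|P_\delta^\perp W^TP_u^\perp v\|$, which is at most $\|X^Tv\|$ by (5).

Finally, $u^Tr\ge cn$ and $\|r\|\le C\sqrt n$ imply $\|v\|\le C\|P_u^\perp v\|+C|v|_r/\sqrt n$. Substituting this and multiplying by $\sigma$ proves part 2.

*Part 3.* We have $\|b\delta^T\|\le C\sqrt d$ and, w.o.p., $\|W^Tu\|\le C\sqrt d\|u\|$. It therefore suffices to bound $\|W^Tv\|$ on $\mathcal V=\{v:\sqrt N\|v\|+|v|_r/\sigma\le1\}$. By Lemma B.1(2),
$$E\sup_{\mathcal V}g^Tv\le1+N^{-1/2}\Big\{\sum_iE(|g_i|-|r_i|/\sigma)_+^2\Big\}^{1/2}\le C.$$
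Inequality (A.1) and Gaussian concentration give $\sup_{\mathcal V}\|W^Tv\|\le C$ w.o.p. Other scales $\sigma\le1$ follow from the nearest dyadic scale, and scales $\sigma>1$ follow from $\|X\|\le3\sqrt n$. □

**Proof of Theorem 1.** The inactive columns are independent of $(X,Y)$ and can be included in the seed. We may therefore take $p=d$ and, by averaging, fix the seed. For a small constant $c_1$ chosen below, put
$$k=c_1d/T,\qquad \sigma=k/n.$$
By (6), $k\ge c_1d^{2/3}$. Let $\mathcal S$ be the set of datasets on which $\|\tilde\beta-\hat\beta\|\le c_0\sigma/2$. We show that $P(\mathcal S)\le C/n$.

*Step 1: a good event.* Split each vector in $\mathbf R^d$ into its first and second halves, indexed by $j=1,2$. Fix a unit vector $o_j$ whose span contains $\beta^*_{(j)}$, and set
$$V_j=\operatorname{span}(o_j,\delta_{(j)}),\qquad V=V_1\oplus V_2.$$
This four-dimensional space contains $\delta$ and $\hat\beta$. By Lemma B.1(5), for small $c_1$, w.o.p.
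$$\operatorname{dist}\{\delta_{(j)},\operatorname{span}(o_j)\}\ge10\sigma,\qquad j=1,2. \tag{B.4}$$

Let $S$ consist of the five smallest indices of $Z$. Choose a unit vector $w_0\in V^\perp\cap\ker X_{Z\setminus S}$ as a measurable function of $(H,X_{Z\setminus S})$. One exists by counting dimensions.

Let $I=(Z\setminus S)^c$. Under $\tilde P$, given $(H,X_{Z\setminus S})$, the vector $X_Iw_0$ is standard Gaussian on $u_I^\perp$. Hence, with $a_i=1+|x_i^Tw_0|$, w.o.p.
$$\max_ia_i\le2\log n,\qquad \sum_ia_i^6\le Cn.$$
The second bound follows from Rosenthal's inequality. By Lemma 1, both also hold w.o.p. under $P$.

Define
$$\Xi=\sum_{i\notin Z}\big\{a_i^2I(|r_i|\le2\sigma a_i)+e^{-|r_i|/(2\sigma)}\big\}.$$
Under $P$, given $(Z,u,X,\delta)$, the summands are independent and at most $C\log^2n$. By (B.2) and the Cauchy–Schwarz inequality, their means sum to at most $C\sigma\sum_ia_i^3(1+|x_i^T\delta|)\le Ck$. Thus $\Xi\le Ck$ w.o.p.

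Let $\mathcal G$ be the event on which these bounds, (B.4), and parts 1 and 4 of Lemma B.1 all hold.

*Step 2: an auxiliary experiment.* Draw $(X,Y^0)$ from the model. Let $\beta^0,r^0,Z,S,u,H^0,V^0$ be the objects defined above for this dataset. Form a new response $Y$ as follows.

- Put $Y_S=Y^0_S-\xi$, where $\xi\sim N(0,I_5)$.
- Place each $i\notin Z$ in a set $F$ independently with probability $\pi_i=\frac12e^{-|r_i^0|/\sigma}$. For $i\in F$, put $Y_i=Y_i^0-2r_i^0$.
- Leave the other responses unchanged.

Run the algorithm on $(X,Y)$. Let $\mathcal E$ be the event that some $w\in\ker X_{Z\setminus S}$ satisfies
$$\operatorname{dist}(w,V^0)\ge\sigma/2,\qquad \|\beta^0-\tilde\beta-w\|\le c_0\sigma/2.$$

*Step 3: $\mathcal E$ is unlikely.* Use the law $\tilde P$ for $(H^0,X)$, and condition on $H^0$, on the restriction of $X$ to $V^0$, and on $(\xi,F)$. Since $Y^0=X\beta^0+r^0$ and $\beta^0\in V^0$, this fixes $Y$.

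Put $m=d/2-2$. Let $O=\operatorname{diag}(O_1,O_2)$, where the $m$ columns of $O_j$ form an orthonormal basis of the complement of $V_j^0$. By (5), $XO=P_u^\perp[W_1,W_2]$, with $W_1,W_2$ conditionally independent and standard Gaussian.

Choose a matrix $U$ with $d-10=2m-6$ orthonormal columns that are supported on $Z\setminus S$ and orthogonal to $u$ and to $XV^0$. Condition also on $(I-UU^T)W_j$ for $j=1,2$. The matrices $G_j=U^TW_j$ remain independent and standard Gaussian. The $j$th half of the columns of $X$ is now a function of $G_j$ alone. The players can therefore run the algorithm by passing its state in $2T$ messages.

On $\mathcal E$, the vector $\omega=O^Tw$ satisfies $[G_1,G_2]\omega=U^TXw=0$ and $\|\omega\|\ge\sigma/2$. The players' vector $\tilde\omega=O^T(\beta^0-\tilde\beta)$ is within $c_0\|\omega\|$ of it. Condition (6) lets us apply Lemma 2, and Lemma 1 then gives
$$P(\mathcal E)\le2d\exp\{-c_0m/(4T)\}. \tag{B.5}$$

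*Step 4: accuracy makes $\mathcal E$ likely enough.* Fix $(X,Y)\in\mathcal S\cap\mathcal G$, with its own $\hat\beta,r,Z,S,u,w_0$. Let $w$ range over the five-dimensional ball
$$\mathcal W=\{w\in\ker X_{Z\setminus S}:\|w-\sigma w_0\|\le\sigma/n\}.$$
Then $|x_i^Tw|\le\sigma a_i$ for all $i$. Define
$$\beta^0=\hat\beta+w,\qquad r^0_Z=0,\qquad r_i^0=\operatorname{sign}(r_i)\,|r_i-x_i^Tw|\quad(i\notin Z),$$
and put $Y^0=X\beta^0+r^0$. For almost every $w$, the residuals $r^0$ have the same signs as $r$. The same dual vector $u$ therefore certifies that $\beta^0$ is the unique solution for $(X,Y^0)$.

The experiment turns $Y^0$ into $Y$ when
$$\xi=X_Sw,\qquad F=\{i\notin Z:r_i(r_i-x_i^Tw)<0\}.$$
This outcome belongs to $\mathcal E$. Indeed, (B.4) and $\|w\|\le2\sigma$ show that the projections onto $V$ and $V^0$ differ in norm by at most $1/5$. Since $w_0\perp V$, we get $\operatorname{dist}(w,V^0)\ge\sigma/2$. Also, $\beta^0-\tilde\beta-w=\hat\beta-\tilde\beta$.

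It remains to bound the density of these outcomes. For fixed $(X,\xi,Z,F)$, the map $Y^0\mapsto Y$ translates $Y_Z^0$ and replaces $Y_i^0$ by $2x_i^TX_Z^{-1}Y_Z^0-Y_i^0$ for $i\in F$. It is affine with determinant $\pm1$. Hence the density of $(X,Y,\xi,Z,F)$ in the experiment equals the model density of $(X,Y)$ times
$$\frac{\varphi(\epsilon+\Delta-\mu\mathbf 1)}{\varphi(\epsilon-\mu\mathbf 1)}\ \varphi(\xi)\prod_{i\in F}\pi_i\prod_{i\notin Z\cup F}(1-\pi_i),\qquad \Delta=Y^0-Y. \tag{B.6}$$

For $i\in F$, both $|r_i|$ and $|r_i^0|$ are at most $\sigma a_i$. Therefore
$$\|\xi\|^2\le\|\Delta\|^2\le C\sigma^2(\Xi+\log^2n)\le C\sigma^2k.$$
Since $\|\epsilon-\mu\mathbf 1\|\le C\sqrt n$ and $\sigma\sqrt{kn}\le k$, the first two factors in (B.6) are each at least $e^{-Ck}$.

Consider the negative logarithm of the remaining products. An index with $|r_i|\le2\sigma a_i$ contributes at most $\log2+a_i\le2a_i^2$. Any other index lies outside $F$ and has $|r_i^0|\ge|r_i|/2$, so it contributes at most $2\pi_i\le e^{-|r_i|/(2\sigma)}$. The products together are thus at least $e^{-2\Xi}\ge e^{-Ck}$.

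Finally, $\xi$ ranges over $X_S\mathcal W$, whose volume is at least $c(\sigma/n)^5\|X_Z^{-1}\|^{-5}\ge e^{-k}$. Integrating over $\xi$ and over $\mathcal S\cap\mathcal G$ gives
$$P(\mathcal E)\ge e^{-C_1k}P(\mathcal S\cap\mathcal G), \tag{B.7}$$
where $C_1$ does not depend on $c_1$.

For $c_1$ small, (B.5) and (B.7) yield $P(\mathcal S\cap\mathcal G)\le2de^{-cd/T}$. Since $T\le d^{1/3}$ and $\mathcal G$ holds w.o.p., the distance bound follows.

For the objective value, put $w=\tilde\beta-\hat\beta$. Since $\rho_\tau(t)=\max_{s\in[\tau-1,\tau]}st$, Lemma 3(1) gives, at any of its scales,
$$n\{L(\tilde\beta)-L(\hat\beta)\}\ge v^T(r-Xw)\ge\kappa k(c\|w\|-C\sigma).$$
Choosing a dyadic $\sigma$ that is a sufficiently small constant multiple of $d/(nT)$ completes the proof. □

**Proof of Theorem 2.** Work on the events of Lemmas 3 and B.1. In the stage with scale $\sigma$, use the variables
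$$x=\frac{\beta-\hat\beta}{\sigma},\qquad y=\frac{\sqrt N(\tilde u-u)}{k},\qquad z=(x,y).$$
Put $A=X/\sqrt N$, $\varrho=r/(\sigma\sqrt N)$, and $\Psi(y)=\sum_i|\varrho_i||y_i|$. Call $z$ feasible if $\tilde u\in\mathcal U$. For such $z$, define
$$\mathcal L(x,y)=y^T(\varrho-Ax)=-\Psi(y)-y^TAx.$$
Step (2) sets $x^+=x+\gamma A^Ty$ and projects $y+\gamma\{\varrho-A(2x^+-x)\}$ onto the feasible set.

Let $M(z)=\|z\|^2/\gamma+2y^TAx$. As in He and Yuan (2012), the optimality condition of the projection gives, for every feasible $z'$,
$$2\{\mathcal L(x^+,y')-\mathcal L(x',y^+)\}\le M(z-z')-M(z^+-z')-M(z-z^+). \tag{B.8}$$
This inequality is algebraic and does not require $M$ to be positive definite.

We show that every stage starts with $\|z_0\|\le K$ and $\Psi(y_0)\le K$, for a constant $K\ge5$ fixed below. This holds for the first stage if $K$ is large.

Apply Lemma 3(3) at a large multiple of $\sigma$. It gives
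$$\|A^Ty\|\le C_K\|y\|+\frac{\Psi(y)}{32K}\qquad\text{for all }y,$$
with $C_K\ge1$. Take $\gamma=1/(2C_K)$. Then
$$\Big|M(z)-\frac{\|z\|^2}{\gamma}\Big|\le\frac{\|z\|^2}{2\gamma}+\frac{\|x\|\Psi(y)}{16K}. \tag{B.9}$$

Suppose that $\|x_j\|\le4K$ for $j\le t$. By (B.9), for $j<t$,
$$-M(z_j-z_{j+1})\le\{\Psi(y_j)+\Psi(y_{j+1})\}/2.$$
Summing (B.8) with $z'=0$, and applying (B.9) to the two end terms, gives
$$\sum_{j=1}^t\Psi(y_j)+\frac{\|z_t\|^2}{2\gamma}\le\frac{3K^2}{2\gamma}+K\le\frac{2K^2}{\gamma}. \tag{B.10}$$
Hence $\|z_t\|\le2K$, and
$$\|x_{t+1}\|\le\|x_t\|+\gamma\|A^Ty_t\|\le2K+K+K/16\le4K.$$
By induction, (B.10) holds throughout the stage.

Let $\bar z$ be the average of $z_1,\dots,z_t$. Choose $y'$ by applying Lemma 3(1) to $w=\sigma\bar x$. Choose a unit vector $x'$ with $\bar y^TAx'=\|A^T\bar y\|$. Then $\|z'\|+\Psi(y')\le C$, and parts 1 and 2 of Lemma 3 give
$$\mathcal L(\bar x,y')-\mathcal L(x',\bar y)\ge c\kappa\|\bar z\|-C\kappa.$$
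On the other hand, summing (B.8) and using (B.9) and (B.10) bounds the left side by $C_K'/t$. Therefore
$$\|\bar z\|\le C_2+\frac{C_K''}{t\kappa},$$
where $C_2$ does not depend on $K$.

The stage has $t=\lceil C_*/\kappa\rceil$ steps. For large $C_*$, we get $\|\bar z\|\le C_2+1$ and, by (B.10), $\Psi(\bar y)\le1$. Halving $\sigma$ multiplies $\|z\|$ by at most two and $\Psi$ by four. Thus any sufficiently large $K\ge2C_2+3$ closes the induction over stages.

All coefficients above are bounded by powers of $n$, and there are fewer than $n$ steps. Rounding to $C\log n$ bits, keeping $\tilde u\in\mathcal U$, adds at most $n^{-2}$ to each use of (B.8). This error, and that of rounding the averages, fits within the slack in (B.10) and in the choice of $K$.

The stage with scale $\sigma$ therefore ends within $(C_2+1)\sigma$ of $\hat\beta$. Summing the stage lengths down to a scale of order $\alpha$ proves the theorem. □

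**Proof of Theorem 3.** By rotation invariance of $X$, the direction of $\delta$ is uniform. Lemma B.1(1) thus gives $\|\delta\|_\infty\le C\sqrt{(\log p)/n}<\lambda$ with probability at least $1-C/n$. Hence $|\hat\beta_j|>a\lambda$ on $\mathcal A$.

The inactive columns are independent of $u$, and $\|u\|\le\sqrt n$. With the same probability, therefore, $\|\mathbf X^Tu\|_\infty\le n\lambda/2$. For all $\beta$,
$$L(\beta)\ge n^{-1}u^T(Y-\mathbf X\beta)\ge L(\hat\beta)-\frac\lambda2\|\beta_{\mathcal A^c}\|_1.$$
Near $\hat\beta$, the active penalties are constant and the inactive ones sum to at least $(3\lambda/4)\|\beta_{\mathcal A^c}\|_1$. So $\hat\beta$ is a local minimizer of $Q$. Any stationary point of the stated form minimizes the convex function $L$ over vectors supported on $\mathcal A$, and so equals $\hat\beta$. This proves part 1. Part 2 is Theorem 1.

For part 3, let $\beta^{\rm ls}$ be the oracle least-squares estimator, and put $\xi=n^{-1}\mathbf X^T(Y-\mathbf X\beta^{\rm ls})$. We have $\|\beta^{\rm ls}-\beta^*\|\le C\sqrt{d/n}$ w.o.p. The same invariance and independence arguments give, with probability at least $1-C/n$,
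$$|\beta^{\rm ls}_j|\ge\lambda\quad(j\in\mathcal A),\qquad \xi_{\mathcal A}=0,\qquad \|\xi\|_\infty\le\lambda/2.$$
With the same probability, the restricted isometry constant of $\mathbf X/\sqrt n$ of order $4d$ is at most $1/8$.

The argument of $H_d$ in (3) is $\beta^{\rm ls}+\xi+e$, where $e=(I-\mathbf X^T\mathbf X/n)(\beta-\beta^{\rm ls})$. Pair each discarded active index $j$ with a distinct retained inactive index $l$. Since $|\xi_l+e_l|\ge|\beta_j^{\rm ls}+e_j|$,
$$|e_j|+|e_l|\ge|\beta_j^{\rm ls}|/2\ge|\xi_l|.$$
The new errors at $j$ and $l$ are thus each at most $2(|e_j|+|e_l|)$. At a retained active index $j$, the error is $e_j$. Consequently,
$$\|\beta^+-\beta^{\rm ls}\|\le4\max_{|J|\le2d}\|e_J\|\le\tfrac12\|\beta-\beta^{\rm ls}\|.$$
Rounding adds only a polynomially small term to $e$.

After $C\log n$ iterations the distance to $\beta^{\rm ls}$ is below $1/n$. The selected set is then $\mathcal A$, and the iterate is within distance one of $\beta^*$. Theorem 2 with $\alpha=Cd/(nT)$ completes the proof. □
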